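# Optimal power for multiple testing under arbitrary dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the two-groups model when the noise has an arbitrary joint distribution. An oracle that is told which of the other hypotheses are true faces a simple Neyman–Pearson problem. We show that, once an arbitrarily small fixed fraction of its data is withheld, its type II error can be matched without the labels. The price is a small increase in the level and a factor depending neither on the number of hypotheses nor on the dependence. The factor disappears when the oracle is consistent. For every Gaussian covariance matrix, singular or not, we deduce dimension-free upper and lower bounds on the optimal type II error in terms of a linear interpolation error. Dependence alone can then reveal all the true hypotheses at fixed signal strength. For stationary Gaussian noise the critical proportion of signals is the measure of the zero set of the spectral density.

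## 1 Introduction:

Most work on dependent test statistics asks whether an error rate, such as the false discovery rate (FDR) of Benjamini & Hochberg (1995), stays under control. Much less is known about how much power the dependence makes available. Optimal rules threshold posterior probabilities (Sun & Cai 2009, Xie et al. 2011, Heller & Rosset 2021). Each such probability is a sum over $2^n$ configurations, and the performance of these rules has been found only under special structure.

Bogdan et al. (2011) and Abraham, Castillo & Roquain (2024) treat independent statistics. Ji & Jin (2012) and Ke, Jin & Fan (2014) find optimal error exponents for sparse or sparsifiable Gram matrices. Roy & Bhandari (2020), our starting point, ask whether the unobserved labels can be recovered when both the errors and the means are equicorrelated. Conditioning on two latent factors makes their statistics independent. The conditional Neyman–Pearson (N.P.) test then has expected type II error of order $\sqrt{\Phi_0}/\tau$, where $\Phi_0$ is the conditional null variance and $\tau$ is the signal scale. Roy & Bhandari (2022) and Ghosh & Chakrabarti (2026) prove asymptotic Bayes optimality for equicorrelated and one-factor noise. In all these results the signal strength grows.

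In this paper we assume no structure on the dependence. There are then no latent factors to condition on, and we condition on the other labels instead.

- Result 3.1, the main theorem, shows that the resulting conditional N.P. bound is attainable for every joint noise law.
- Result 3.2 identifies what replaces $\sqrt{\Phi_0}$ for a general covariance matrix.
- Results 4.1 and 4.2 give the sharp threshold for recovering the labels in stationary noise, and a procedure that reaches it without knowing any parameter.

The closest results we know come from information theory. Rudra & Uurtamo (2010) show that a code over a large alphabet corrects random errors almost up to its minimum distance. Wu & Verdú (2012) and Donoho, Javanmard & Montanari (2013) obtain optimal recovery thresholds for suitably chosen random sensing matrices. Here the dependence cannot be chosen and no worst-case distance is assumed. Our proof adapts the differentiation behind the area theorem for erasure channels (Ashikhmin, Kramer & ten Brink 2004) and the perturbation argument of Montanari (2008). We apply it to the conditional entropy of the labels.

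## 2 The model & the testing problem:

### 2.1 The model:

We observe
$$X_i=(1-\eta_i)Y_i+\eta_iZ_i,\qquad Z_i=M_i+\tau\xi_i,\qquad i=1,\dots,n,\tag{2.1}$$
and test $H_{0i}:\eta_i=0$ against $H_{1i}:\eta_i=1$. The assumptions are:

1. The labels $\eta_i$ are i.i.d. Bernoulli$(p)$ with $0<p<1$, the $\xi_i$ are i.i.d. $N(0,1)$, and $\tau>0$.
2. $(Y,M)$ is any random vector in $\mathbb R^{2n}$ with $\mathbb EY_i^2\le L\tau^2$ and $\mathbb EM_i^2\le L\tau^2$ for all $i$.
3. $\eta$, $\xi$ and $(Y,M)$ are independent.

The choice $M=Y$ gives the *additive model* $X_i=Y_i+\tau\eta_i\xi_i$ with arbitrary noise $Y$.

Correlated means are also covered. The model of Roy & Bhandari (2020) is $X_i=\sigma_\epsilon U_i+\sigma_{\eta_i}V_i$, with independent $U\sim N(0,\Sigma_1)$ and $V\sim N(0,\Sigma_2)$, and $\sigma_0<\sigma_1$. Let $\Sigma_1,\Sigma_2$ be any correlation matrices with $\Sigma_2\succeq\lambda\,\mathrm{Id}$, $\lambda>0$. Write $V=V'+\sqrt\lambda\,\zeta$, with $\zeta$ standard normal and independent of $V'$. Then $(X,\eta)$ has the law given by (2.1) with
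$$Y=\sigma_\epsilon U+\sigma_0V,\qquad M=\sigma_\epsilon U+\sigma_1V',\qquad \tau=\sigma_1\sqrt\lambda,\qquad L=\frac{\sigma_\epsilon^2+\sigma_1^2}{\lambda\sigma_1^2}.$$

### 2.2 The testing problem:

The *level* and the *type II error* of a procedure are
$$\frac1n\sum_i\mathbb P(\text{reject }H_{0i}\mid\eta_i=0)\qquad\text{and}\qquad\frac1n\sum_i\mathbb P(\text{accept }H_{0i}\mid\eta_i=1).$$
Let $\beta(\alpha)$ be the least type II error of a possibly randomized procedure of level at most $\alpha$.

A sequence of procedures is *consistent* if both errors tend to $0$. One exists if and only if $\beta(\alpha)\to0$ for every $\alpha>0$. For fixed $p$, consistency means that the expected proportion of wrong decisions vanishes. The FDR then tends to $0$ and the power to $1$.

To define the oracle, let $I$ be uniform on $\{1,\dots,n\}$ and let $\theta_1,\dots,\theta_n$ be uniform on $[0,1]$, all independent of each other and of the model. Put
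$$A_t=\{j\ne I:\theta_j\le t\},\qquad F_t=(I,\theta,X_{A_t}),\qquad G_t=(F_t,\eta_{A_t}).$$
A *$t$-oracle test* accepts $H_{0I}$ with probability $\psi(G_t,X_I)$. It sees a random fraction $t$ of the other statistics together with their true labels. Its level is $1-\mathbb E\psi(G_t,Y_I)$ and its type II error is $\mathbb E\psi(G_t,Z_I)$.

Let $\beta_t^*(\alpha)$ be the least type II error of such a test at level $\alpha$. In a Gaussian model the optimal oracle test just compares two univariate normal densities. Clearly $\beta_t^*$ is nonincreasing in $t$, and
$$\beta_1^*(\alpha)\le\beta(\alpha).\tag{2.2}$$
A test that uses only $(F_t,X_I)$ is an ordinary randomized procedure with the same two errors.

## 3 Attaining the conditional Neyman–Pearson bound:

Our main result reverses (2.2). Let $h(p)=-p\log p-(1-p)\log(1-p)$.

**Result 3.1.** *Let $0<t<1$.*

1. *For every $n$, every law of $(Y,M)$, and all $\alpha\ge0$ and $\gamma>0$,*
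$$\beta(\alpha+\gamma)\le e^{C/\gamma}\,\beta_t^*(\alpha),\qquad C=\frac{2h(p)}{(1-p)(1-t)}+4L.$$
2. *Consider a sequence of models with $L$ and $t$ fixed. Suppose that either (i) $p$ is fixed and $\beta_t^*(\alpha)\to0$ for every $\alpha>0$, or (ii) $p\to0$ and the model is additive. Then there is a sequence $\gamma_n\to0$ such that*
$$\beta(\alpha+\gamma_n)\le\beta_t^*(\alpha)\qquad\text{for all }\alpha\ge 0.$$

The oracle's error can be expressed through linear algebra. Let $v(i,A)$ be the squared $L^2$ distance from $Y_i$ to the linear span of $\{Y_j:j\in A\}$. Put
$$v_s=v(I,A_s),\qquad q_s(\alpha)=\min\{x\ge0:\mathbb P(\sqrt{v_s}>x)\le\alpha\}.$$
Thus $q_s(\alpha)$ is the upper $\alpha$-quantile of the standard error in interpolating one noise coordinate from a random fraction $s$ of the others.

**Result 3.2.** *Let $0<s<1-p<s'\le1$ and $0<\gamma<\alpha<1-\gamma$. There are $c_1,c_2>0$, depending only on $p,s,s',\gamma$ and $L$, such that for every $n$ and every centred Gaussian $(Y,M)$,*
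$$c_1\,\frac{q_{s'}(\alpha+\gamma)}{\tau}\ \le\ \beta(\alpha)\ \le\ c_2\,\frac{q_s(\alpha-\gamma)}{\tau}.$$
*The upper bound holds for every law of $(Y,M)$.*

Since $v_s\le L\tau^2$, we have $\mathbb Ev_s\to0$ exactly when $q_s(\alpha)\to0$ for all $\alpha>0$. This gives the following.

**Corollary 3.2.1.** *Take any sequence of laws of $(Y,M)$, with $\tau$ and $L$ fixed. Put*
$$p_c=1-\inf\{s\in[0,1]:\mathbb Ev_s\to0\},\qquad\inf\emptyset=1.$$
*If $p<p_c$, a consistent procedure exists. If $p>p_c$ and the laws are centred Gaussian, none exists.*

**Remarks:**

1. The comparisons are multiplicative. They keep their force when the oracle's type II error is exponentially small in $n$, where an additive approximation would say nothing.
2. The threshold $p_c$ depends neither on the signal strength nor on $M$. Signals at unknown positions can be found up to the same proportion at which missing noise values at known positions can be filled in.
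3. In Result 3.1 one cannot take $t=1$, and the order $1/\gamma$ of the exponent cannot be improved. Section 5 proves both statements.
4. The procedures here use the law of $(Y,M)$, and we make no claim about their running time. The criterion is type II error at a given level, as in Roy & Bhandari (2020). It differs from the Bayes risk ratio of Bogdan et al. (2011).

## 4 Recovering the labels in stationary noise:

Now index (2.1) by $\mathbb Z^d$ and fix $p$ and $\tau$. Let $(Y_j,M_j)_{j\in\mathbb Z^d}$ be strictly stationary and square integrable, with mean zero. We observe $X$ on a cube with $n\to\infty$ sites.

Let $\mu$ be the spectral measure of $Y$ on $\mathbb T^d=(\mathbb R/\mathbb Z)^d$, and let $f$ be the density of its absolutely continuous part. Writing $|\cdot|$ for Lebesgue measure, put
$$\delta=|\{f=0\}|.$$
No regularity is assumed of $f$ or of the singular part.

**Result 4.1.**

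1. *If $p<\delta$, a consistent procedure exists, and the whole configuration $(\eta_j)_{j\in\mathbb Z^d}$ is almost surely a function of $(X_j)_{j\in\mathbb Z^d}$.*
2. *If $p>\delta$ and $(Y,M)$ is Gaussian, then $0<\mathbb P(\eta_0=1\mid X_j,\ j\in\mathbb Z^d)<1$ almost surely. Every sequence of procedures whose level or FDR tends to $0$ has power tending to $0$.*
3. *If $d=1$ and $\mu$ is supported on an arc of length $1-p$, the conclusions of part 1 hold, even when $p=\delta$.*

In the additive model the following procedure needs no knowledge of the noise law, of $p$ or of $\tau$.

1. Split $\mathbb R$ into the dyadic intervals of length $2^{-m}$ in $[-m,m)$ and the two remaining half-lines. The *pattern* of site $i$ lists the cells containing $X_{i+j}$ for $0<\|j\|_\infty\le m$. Take the largest $m$ for which there are at most $\sqrt n$ possible patterns.
2. Call a site *interior* if its whole pattern is observed. For interior $i$, let $r_i$ be $X_i$ minus the average of $X$ over the interior sites with the same pattern. Put $r_i=0$ at the other sites.
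3. Reject the $\hat k$ hypotheses with the largest $|r_i|$, where, with $0/0=0$,
$$\hat k=\min\Big\{n,\ \Big\lfloor\frac\pi2\,\frac{(\sum_i|r_i|)^2}{\sum_ir_i^2}\Big\rfloor\Big\}.$$

**Result 4.2.** *In the additive model, this procedure is consistent under the assumptions of part 1 or part 3 of Result 4.1.*

**Remarks:**

1. For Gaussian noise, the power available at vanishing FDR drops from $1$ to $0$ at $p=\delta$, however weak or strong the signals are.
2. In the additive model, Result 4.1 settles an instance of the filtering problem of Furstenberg (1967), which asks when a sum of independent stationary processes determines its summands.
3. We do not settle $p=\delta$ for general spectra, and Result 4.2 comes with no rate.

## 5 Examples:

**Equicorrelation.** Take the model of Roy & Bhandari (2020), with correlations $\rho_1,\rho_2\in[0,1)$. For every $s>0$, $v_s$ converges in probability to $\Phi_0=\sigma_\epsilon^2(1-\rho_1)+\sigma_0^2(1-\rho_2)$. Result 3.2 returns their order $\sqrt{\Phi_0}/\tau$.

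**Band-limited noise.** In the additive model, let $Y$ be Gaussian with autocorrelation $\sin(\pi bj)/(\pi bj)$, where $0<b<1$. The correlations tend to $0$ and every finite covariance matrix is nonsingular. Still, by Result 4.1, consistent testing is possible if and only if $p\le1-b$.

In the next two examples $p$ is fixed, $M=0$ and $\tau=L=1$. To encode a symbol from an alphabet of size $Q$, split $\mathbb R$ into $Q$ cells of equal $N(0,1)$ probability. Then draw $Y_i$ from $N(0,1)$ conditioned on the symbol's cell, independently given the symbols.

**The value $t=1$ is not allowed.** Take a prime $Q\in[n,2n]$ and $k=\lfloor(1-p)n-n^{2/3}\rfloor$. Encode the values at $1,\dots,n$ of a uniformly random polynomial of degree less than $k$ over $\mathbb F_Q$.

With probability tending to $1$, the $1$-oracle sees at least $k$ null coordinates and so knows the cell of $Y_I$. Hence $\beta_1^*(\alpha)\le1/Q$ eventually, for each $\alpha>0$.

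Given $\eta$ with $n_0$ nulls, the Kullback–Leibler divergence of the law of $X$ from $N(0,\mathrm{Id})$ is $(n_0-k)_+\log Q$. Writing $\mathrm{MI}$ for mutual information, we get
$$\sum_i\mathrm{MI}(\eta_i;X)\le\mathrm{MI}(\eta;X)\le\mathbb E(n_0-k)_+\log Q=o(n).$$
By Pinsker's inequality $\beta(\alpha)\to1-\alpha$, so no procedure beats guessing.

**The exponent $1/\gamma$ is necessary.** A uniform binary symbol has mutual information $c_0=\log2-h(p/2)<(1-p)\log2$ with its observation $X_i$. Choose $t<1$ and $r$ with $c_0<r<t(1-p)\log2$. For small $\gamma$, give $\lfloor3\gamma n\rfloor$ coordinates an alphabet of size $Q=\lfloor e^{(r-c_0)/(4\gamma)}\rfloor$, and make the others binary. Draw a codebook of $m=\lceil e^{rn}\rceil$ independent uniform words, and encode a uniformly chosen one.

By a union bound, the $t$-oracle identifies the word with probability tending to $1$. Let it accept only at the $Q$-ary coordinates, and only when $X_I$ lies in the predicted cell. This gives $\beta_t^*(1-2\gamma)\le3\gamma/Q$ eventually.

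The soft covering lemma (Cuff 2013, Section VII) bounds the total variation distance between the output laws of a codebook word and of a uniform word. Averaged over codebooks, it is at most $\mathbb P(\imath>x)+\frac12\sqrt{e^x/m}$ for every $x$, where $\imath$ is the information density. Given either value of $\eta_i$, we have $\imath\le(c_0+3\gamma\log Q+o_P(1))n$, and $c_0+3\gamma\log Q<r$. So both conditional laws of $X$ approach $N(0,\mathrm{Id})$.

Hence there are codebooks for which the oracle bound holds and also $\beta(1-\gamma)\to\gamma$. The factor in Result 3.1 must therefore be at least $Q/3$.

## 6 Proofs:

Rescale so that $\tau=1$, and let $\varphi$ be the standard normal density. For any real function $e$ of subsets of $\{1,\dots,n\}$, the Margulis–Russo formula gives
$$\frac{d}{dt}\,\frac1n\,\mathbb E\,e(\{j:\theta_j\le t\})=\mathbb E\big[e(A_t\cup\{I\})-e(A_t)\big].\tag{6.1}$$

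### 6.1 Two lemmas

With $H$ denoting entropy, put
$$J_0(t)=\mathrm{MI}(\eta_{A_t};Y_I\mid F_t),\qquad J_1(t)=\mathrm{MI}(\eta_{A_t};Z_I\mid F_t),\qquad B(t)=H(\eta_I\mid F_t,X_I).$$
These are polynomials in $t$. The function $B$ is nonincreasing and at most $h(p)$. The first lemma limits what all the other labels together can say about one coordinate.

**Lemma 6.1.** *For every $t\in[0,1]$,*
$$\int_t^1\big[(1-p)J_0(u)+pJ_1(u)\big]\,du\le B(t).$$

*Proof.* Let $e(A)=H(\eta_A\mid X_A)$. For $i\notin A$, the chain rule gives
$$e(A\cup\{i\})-e(A)=H(\eta_i\mid X_A,X_i)-\mathrm{MI}(\eta_A;X_i,\eta_i\mid X_A).$$
Since $\eta_i$ is independent of $(\eta_A,X_A,Y_i,Z_i)$, the last mutual information equals
$$(1-p)\,\mathrm{MI}(\eta_A;Y_i\mid X_A)+p\,\mathrm{MI}(\eta_A;Z_i\mid X_A).$$
By (6.1), the function $\bar e(t)=\frac1n\mathbb E\,e(\{j:\theta_j\le t\})$ therefore has derivative $B-(1-p)J_0-pJ_1$.

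Subadditivity gives $e(A)\le\sum_{i\in A}H(\eta_i\mid X_A)$, so $0\le\bar e(t)\le tB(t)$. The integral in the lemma thus equals
$$\int_t^1B(u)\,du+\bar e(t)-\bar e(1)\le(1-t)B(t)+tB(t).\qquad\square$$

The second lemma runs the oracle's test with labels drawn from their posterior given $F_u$, and inflates the acceptance probability.

**Lemma 6.2.** *For each $u$ there is a random variable $R_u$ with the following properties.*

1. *Given a $u$-oracle test with level at most $\alpha$ and type II error $\beta$, and given $K,K'>1$, there is a test based on $(F_u,X_I)$ with type II error at most $KK'\beta$ and level at most*
$$\alpha+\frac{J_0(u)}{\log K}+\mathbb P(R_u>K').$$
2. *We have $\mathbb P(R_u>K')\le2L/\log K'$. Along any sequence with $L$ fixed and $J_1(u)\to0$, this probability tends to $0$ for each $K'>1$.*

*Proof.* Drop the subscript $u$ and suppress dependence on $F$. For $a\in\{0,1\}^A$ let
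$$\pi(a)=\mathbb P(\eta_A=a\mid F),\qquad\pi(a\mid y)=\mathbb P(\eta_A=a\mid F,Y_I=y).$$
The conditional densities of $Z_I$ given $G$ and given $F$ are
$$g_a(x)=\mathbb E[\varphi(x-M_I)\mid F,\eta_A=a],\qquad\bar g=\sum_a\pi(a)g_a.$$
Put $R=\bar g(Y_I)/g_{\eta_A}(Y_I)$.

*Part 1.* Let $\psi(a,x)$ be the oracle's acceptance function. Define
$$\tilde\psi(a,x)=\psi(a,x)\,1\{\bar g(x)\le K'g_a(x)\},\qquad\hat\psi(x)=\min\Big\{1,\ K\sum_a\pi(a)\tilde\psi(a,x)\Big\}.$$
The type II error of $\hat\psi$ is
$$\mathbb E\int\hat\psi\,\bar g\,dx\le KK'\,\mathbb E\sum_a\pi(a)\int\psi(a,x)g_a(x)\,dx=KK'\beta.$$
For the level, note that
$$\hat\psi(y)\ge\sum_a\min\{\pi(a\mid y),K\pi(a)\}\,\tilde\psi(a,y)\ge\sum_a\pi(a\mid y)\tilde\psi(a,y)-\sum_a\big(\pi(a\mid y)-K\pi(a)\big)_+.$$
Set $y=Y_I$ and take expectations. The first sum on the right has mean
$$\mathbb E\tilde\psi(\eta_A,Y_I)\ge1-\alpha-\mathbb P(R>K').$$
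The function $x\log x-x+1$ is nonnegative and convex, with slope $\log K$ at $K$. So it is at least $(x-K)_+\log K$. The second sum is therefore at most $\mathrm{KL}(\pi(\cdot\mid Y_I)\,\|\,\pi)/\log K$, which has mean $J_0/\log K$.

*Part 2.* Let $T=Y_I^2+\mathbb E[M_I^2\mid G]$. Jensen's inequality and $(x-m)^2/2\le x^2+m^2$ give
$$g_{\eta_A}(Y_I)\ge\varphi(0)e^{-T},\qquad\mathbb ET\le2L.\tag{6.2}$$
As $\bar g\le\varphi(0)$, we have $R\le e^T$. Markov's inequality gives the first claim.

The function $\Delta=\bar g-g_{\eta_A}$ is $\frac12$-Lipschitz, so $2\|\Delta\|_\infty^2\le\|\Delta\|_1$. By Pinsker's inequality, $\mathbb E\|\Delta\|_1\le\sqrt{2J_1}$. The second claim follows from $R\le1+\|\Delta\|_\infty e^T/\varphi(0)$ and $\mathbb ET\le 2L$. $\square$

### 6.2 Proof of Result 3.1

*Part 1.* By Lemma 6.1, some $u\in[t,1]$ satisfies
$$J_0(u)\le\frac{h(p)}{(1-p)(1-t)}.\tag{6.3}$$
An optimal $t$-oracle test is also a $u$-oracle test. Apply Lemma 6.2 to it with
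$$\log K=\frac{2h(p)}{(1-p)(1-t)\gamma},\qquad\log K'=\frac{4L}\gamma.$$
The level rises by at most $\gamma/2+\gamma/2$, and $KK'=e^{C/\gamma}$.

*Part 2.* We first find $u_n\in[t,1]$ with $J_0(u_n)\to0$ and $J_1(u_n)\to0$.

In case (ii), take $u_n$ from (6.3). Since $Z_I=Y_I+\xi_I$, data processing gives $J_1\le J_0$.

In case (i), put $t'=(1+t)/2$ and repeat part 1 with $u$ chosen in $[t,t']$. For each $\gamma>0$ this gives tests based on $(F_{t'},X_I)$ with level at most $2\gamma$ and type II error at most $e^{2C/\gamma}\beta_t^*(\gamma)\to0$. So the least probability of error in guessing $\eta_I$ from $(F_{t'},X_I)$ tends to $0$. By Fano's inequality, $B(t')\to0$. Lemma 6.1 at $t'$ now supplies $u_n$.

Fix $\gamma>0$ and apply Lemma 6.2 at $u_n$ with $K=K'=1+\gamma$. Divide the resulting acceptance function by $(1+\gamma)^2$. The type II error is then at most $\beta_t^*(\alpha)$, and the level is at most $\alpha+2\gamma+o(1)$, uniformly in $\alpha$. Let $\gamma$ tend to $0$ sufficiently slowly. $\square$

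### 6.3 Proof of Result 3.2

*Upper bound.* Put $t=s/(1-p)$ and $N=\{j\in A_t:\eta_j=0\}$. The pair $(I,N)$ has the law of $(I,A_s)$ and is independent of $Y$. The $t$-oracle sees $Y_N$, so it can form the best linear interpolant $\hat Y$ of $Y_I$.

For $\alpha',\gamma'>0$, let it accept when $|X_I-\hat Y|\le q_s(\alpha')/\sqrt{\gamma'}$. By Chebyshev's inequality the level is at most $\alpha'+\gamma'$. The conditional density of $Z_I$ is at most $\varphi(0)<\frac12$, so
$$\beta_t^*(\alpha'+\gamma')\le q_{t(1-p)}(\alpha')/\sqrt{\gamma'}.\tag{6.4}$$
Take $\alpha'=\alpha-\gamma$ and $\gamma'=\gamma/2$, and apply Result 3.1 with $\gamma/2$.

*Lower bound.* We first show that the non-null observations add little to the interpolation. Let $w(i,A)=\operatorname{Var}(Y_i\mid Y_A,Z)$ and $w_u=w(I,A_u)\le v_u$.

The set function $e(A)=\mathrm{MI}(Y_A;Z)$ has increments $\frac12\log(v(i,A)/w(i,A))$, with $0/0=1$. Also $\mathrm{MI}(Y;Z)\le\mathrm{MI}(M;Z)\le\frac n2\log(1+L)$. By (6.1),
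$$\int_0^1\mathbb E\log(v_u/w_u)\,du\le\log(1+L).$$
So some $u\in[1-p,s']$ has $\mathbb E\log(v_u/w_u)\le D$, where $D=\log(1+L)/(s'-1+p)$. Since $w_{1-p}\ge w_u$ and $v_u\ge v_{s'}$, Markov's inequality gives
$$\mathbb P\big(w_{1-p}<e^{-D/\epsilon}v_{s'}\big)\le\epsilon\qquad\text{for every }\epsilon>0.\tag{6.5}$$

Let $q=q_{s'}(\alpha+\gamma)$. We may assume $q>0$, and then $\mathbb P(\sqrt{v_{s'}}\ge q)\ge\alpha+\gamma$. Given $G_1$, the variable $Y_I$ is normal with variance
$$\sigma^2(G_1)\ge w(I,\{j\ne I:\eta_j=0\}),$$
and the right side has the law of $w_{1-p}$. Consider the set
$$\mathcal D=\big\{(G_1,x):\ \sigma(G_1)\ge e^{-2D/\gamma}q,\ \ g_{\eta_{A_1}}(x)\ge\varphi(0)e^{-8L/\gamma}\big\}.$$
By (6.5) with $\epsilon=\gamma/4$ and by (6.2), we have $\mathbb P((G_1,Y_I)\in\mathcal D)\ge\alpha+\gamma/2$. Every $1$-oracle test $\psi$ of level at most $\alpha$ therefore satisfies $\mathbb E(\psi1_{\mathcal D})(G_1,Y_I)\ge\gamma/2$.

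On $\mathcal D$, the conditional density of $Z_I$ is at least $e^{-(2D+8L)/\gamma}q$ times that of $Y_I$. Hence
$$\beta(\alpha)\ge\beta_1^*(\alpha)\ge\tfrac\gamma2\,e^{-(2D+8L)/\gamma}\,q.\qquad\square$$

### 6.4 An interpolation lemma

Extend $\theta$ to $\mathbb Z^d$, and put $N_s=\{j:\theta_j\le s\}$ and $b=1-\delta$. Let $v_s^\infty$ be the squared distance from $Y_0$ to the closed span of $\{Y_j:j\in N_s\setminus\{0\}\}$.

The interpolation error in a cube is at least its infinite-volume counterpart. At sites farther than $m$ from the boundary it is at most the error from a window of radius $m$, and the latter decreases to the infinite-volume error. Hence
$$v_s\text{ stochastically dominates }v_s^\infty\text{ and converges to it in law.}\tag{6.6}$$

The next lemma is a density theorem in the tradition of Landau (1967). For random frequencies, compare Seip & Ulanovskii (1997) and Lyons (2003). We use it only as a tool, and include a proof for completeness.

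**Lemma 6.3.** *Almost surely $v_s^\infty>0$ if $s<b$, and $v_s^\infty=0$ if $s>b$.*

*Proof.* Write $\mathsf e_j(x)=e^{2\pi \mathrm i j\cdot x}$. The map $Y_j\mapsto\mathsf e_j$ is an isometry into $L^2(\mu)$. For a Borel set $E\subset\mathbb T^d$ and a set $N\subset\mathbb Z^d$, define the closed subspaces of $\ell^2(\mathbb Z^d)$
$$PW(E)=\Big\{j\mapsto\int_Ek\,\mathsf e_j\,dx:\ k\in L^2(E)\Big\},\qquad\mathcal K(E,N)=\{\omega\in PW(E):\omega|_N=0\}.$$
Call a site $i$ *free* for $(E,N)$ if some $\omega\in PW(E)$ vanishes on $N\setminus\{i\}$ but not at $i$. Equivalently, $\mathsf e_i$ lies outside the closed span of $\{\mathsf e_j:j\in N\setminus\{i\}\}$ in $L^2(E)$.

*Step 1: dimension counting.* Let $\mathcal H$ be a closed subspace depending measurably and shift-equivariantly on $\theta$. Its von Neumann dimension is $\dim\mathcal H=\mathbb E\|P_{\mathcal H}1_{\{0\}}\|^2$. This is monotone and additive over orthogonal sums, and $\dim PW(E)=|E|$.

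Let $\mathcal U$ be the partial isometry in the polar decomposition of a bounded equivariant operator $\mathcal T$. By stationarity,
$$\sum_j\mathbb E|\mathcal U(j,0)|^2=\sum_j\mathbb E|\mathcal U(0,-j)|^2,$$
which says that $\dim(\ker\mathcal T)^\perp=\dim\overline{\operatorname{ran}\mathcal T}$. For an equivariant random set $N$, taking $\mathcal T=1_NP_{PW(E)}$ gives
$$|E|-\dim\mathcal K(E,N)\le\mathbb P(0\in N).\tag{6.7}$$
Equality holds if every site is almost surely free, since the range is then dense in $\ell^2(N)$.

*Step 2: open sets.* Let $O$ be open and $s<|O|$. Let $\mathcal E$ be the event that $0$ is free for $(E,N_s)$ for some compact $E\subset O$. A countable exhaustion of $O$ shows that $\mathcal E$ is measurable.

For compact $E\subset O$ with $|E|>s$, (6.7) gives $\dim\mathcal K(E,N_s)>0$. With positive probability, the projection of $1_{\{0\}}$ on this space is then nonzero at $0$. So $\mathbb P(\mathcal E)>0$.

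Suppose $\omega\in PW(E)$ witnesses $\mathcal E$, and let $S\not\ni0$ be finite. Take a smooth $\chi$ of integral $1$ supported very near $0$, and multiply $\omega(j)$ by
$$\prod_{i\in S}\|j-i\|_2^2\cdot\int\chi\,\mathsf e_j\,dx.$$
This multiplier is the transform of a combination of derivatives of $\chi$. The product therefore lies in $PW(E+\operatorname{supp}\chi)$, and $E+\operatorname{supp}\chi$ is a compact subset of $O$. The product also vanishes on $S$ and is nonzero at $0$.

Thus $\mathcal E$ is unaffected by finite changes of $N_s$, and Kolmogorov's zero-one law gives $\mathbb P(\mathcal E)=1$. By stationarity and the equality case of (6.7), $\dim\mathcal K(O,N_s)=|O|-s$.

*Step 3: Borel sets.* Let $s<s'<|E|$. Approximating $E$ from outside by open sets, Step 2 gives $\dim\mathcal K(E,N_{s'})\le|E|-s'$.

Let $\kappa$ be the probability that $0$ is not free for $(E,N_s)$. This event does not depend on $\theta_0$. Form $N'$ by deleting from $N_{s'}$ the sites of $N_{s'}\setminus N_s$ that are not free for $(E,N_s)$. Then $\mathcal K(E,N')=\mathcal K(E,N_{s'})$, so (6.7) gives
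$$s'\le\mathbb P(0\in N')=s'-\kappa(s'-s).$$
Hence $\kappa=0$.

If $s<b$, apply this to $E=\{f>\epsilon\}$, with $\epsilon$ so small that $|E|>s$. As $d\mu\ge\epsilon1_E\,dx$, we get $v_s^\infty>0$ almost surely.

*Step 4: the case $s>b$.* For a finite measure $\nu$, let $\Gamma(\nu)=(\int\mathsf e_{j-k}\,d\nu)_{j,k}$, indexed by the cube. Fix $0<\epsilon<1$ and take $\nu=dx+\mu/\epsilon$, so that $\Gamma(\nu)=\mathrm{Id}+\operatorname{Cov}(Y)/\epsilon$.

By the Schur complement formula, the increments of $e(A)=\log\det\Gamma(\nu)_{A,A}$ are at least $\log(1+v(i,A)/\epsilon)$. So (6.1) and (6.6) give
$$\int_0^1\mathbb E\log(1+v_u^\infty/\epsilon)\,du\le\tfrac1n\log\det\Gamma(\nu).\tag{6.8}$$

We bound the right side by the usual Szegő argument. For a continuous function $k>0$, the inequality $\log x\le x-1$ gives
$$\log\det\Gamma(\nu)+\log\det\Gamma(k\,dx)\le\operatorname{tr}\big(\Gamma(\nu)\Gamma(k\,dx)\big)-n.$$
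Jensen's inequality, applied to each eigenvector, gives $\log\det\Gamma(k\,dx)\ge n\int\log k\,dx$. By Fejér's theorem the trace is $n\int k\,d\nu+o(n)$. Hence
$$\limsup_n\tfrac1n\log\det\Gamma(\nu)\le\int k\,d\nu-1-\int\log k\,dx.$$
By approximation in $L^1(\nu)$, this holds for every Borel $k$ with values in $[\epsilon,1]$. Take $k=\epsilon$ on a set of Lebesgue measure $b$ carrying $\mu$, and $k=1$ elsewhere. The bound is then at most $1+b\log(1/\epsilon)$.

Divide (6.8) by $\log(1/\epsilon)$ and let $\epsilon\to0$. Fatou's lemma gives $\int_0^1\mathbb P(v_u^\infty>0)\,du\le b$. The integrand is nonincreasing, and it equals $1$ for $u<b$ by Step 3. So it vanishes for $u>b$. $\square$

### 6.5 Proof of Result 4.1

*Part 1.* Choose $s\in(b,1-p)$. Lemma 6.3 and (6.6) give $\mathbb Ev_s\to0$, so Corollary 3.2.1 provides a consistent procedure.

The least probability of error in guessing $\eta_j$ from the whole field $X$ does not depend on $j$. It is at most the average error of any procedure on any cube, so it is $0$.

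*Part 2.* Choose $s'\in(1-p,b)$, so that $v_{s'}^\infty>0$ almost surely. Let $w^\infty$ be the conditional variance of $Y_0$ given $Y_{N_{1-p}\setminus\{0\}}$ and the whole field $Z$. As in (6.6), $w_{1-p}$ converges in law to $w^\infty$. By (6.5), for all $x,\epsilon>0$,
$$\mathbb P(w^\infty<e^{-D/\epsilon}x)\le\epsilon+\mathbb P(v_{s'}^\infty<x).$$
Letting $x\to0$ and then $\epsilon\to0$ shows that $w^\infty>0$ almost surely.

Given $(X_j,\eta_j)_{j\ne0}$, both $Y_0$ and $Z_0$ are therefore nondegenerate normal variables. So the laws of the field $X$ under $\eta_0=0$ and under $\eta_0=1$ are mutually absolutely continuous. This proves the claim about the posterior.

Shifting $I$ to the origin turns any procedure on a cube into a randomized test between these two fixed laws, with the same level and power. By absolute continuity, vanishing level forces vanishing power. Finally, the FDR is at least $1-p$ times the level, because there are at most $n$ rejections.

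*Part 3.* Now write $b=1-p$. We claim that for every $\gamma>0$ there is $c>0$ such that, for all small $\epsilon$,
$$\mathbb P\Big(\sqrt{v^\infty_{(1-\epsilon)b}}<e^{-c/\epsilon}\Big)>1-\gamma.\tag{6.9}$$

Put $s=(1-\epsilon)b$. Rotating the arc does not change the distances in $L^2(\mu)$ that define $v_s^\infty$, so take it to be $[-b/2,b/2]$. If $v_s^\infty>0$, let $k$ be the normalized residual of $\mathsf e_0$ after projection on the closed span of $\{\mathsf e_j:j\in N_s\setminus\{0\}\}$. The entire function
$$\omega(z)=\int e^{2\pi \mathrm i zx}\,\overline{k(x)}\,d\mu(x)$$
vanishes on $N_s\setminus\{0\}$. It satisfies $\omega(0)=\sqrt{v_s^\infty}$ and $|\omega(z)|\le\mu(\mathbb T)^{1/2}e^{\pi b|\operatorname{Im}z|}$.

For an integer $\ell\ge2$, Jensen's formula gives
$$\log\sqrt{v_s^\infty}\le2b\ell-S_\ell+O(1),\qquad S_\ell=\sum_{j\in N_s,\ 0<|j|\le\ell}\log\frac\ell{|j|}.$$
By Stirling's formula, $\mathbb ES_\ell=2s\ell+O(\log\ell)$. With $\bar S_\ell=(S_\ell-\mathbb ES_\ell)/\sqrt\ell$, we obtain
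$$\log\sqrt{v_s^\infty}\le2\epsilon\ell-\sqrt\ell\,\bar S_\ell+O(\log\ell).\tag{6.10}$$

Fix $\frac1{16}\ge a_1>\dots>a_m>0$ and put $\ell_i=\lfloor a_i/\epsilon^2\rfloor$. As $\epsilon\to0$, Lindeberg's theorem shows that $(\bar S_{\ell_i})_{i\le m}$ converges to a centred normal vector. Its covariances are
$$2b(1-b)\sqrt r\,\big(2+\log(1/r)\big),\qquad r=a_j/a_i\le1.$$
The variances equal $4b(1-b)>0$, and the correlations vanish as $r\to0$. Choose $m$ large and then the ratios $a_{i+1}/a_i$ small. For small $\epsilon$, with probability greater than $1-\gamma$, some $\bar S_{\ell_i}$ then exceeds $1$.

On that event, since $2a_i\le\sqrt{a_i}/2$, the right side of (6.10) is at most $-\sqrt{a_i}/(2\epsilon)+O(\log(1/\epsilon))$. This proves (6.9) with $c=\sqrt{a_m}/4$.

Now put $t_k=1-2^{-k}$. Fix a large $k_0$ and an integer $m'\ge4h(p)/((1-p)\gamma c)$. By (6.9), (6.6) and (6.4), all large cubes satisfy
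$$\beta_{t_k}^*(2\gamma)\le\gamma^{-1/2}e^{-c2^k}\qquad\text{for }k_0\le k<k_0+m'.$$
By Lemma 6.1, for one of these $k$ there is $u\in[t_k,t_{k+1}]$ with
$$J_0(u)\le\frac{2^{k+1}h(p)}{(1-p)m'}\le\gamma c\,2^{k-1}.$$
Lemma 6.2 with $\log K=c2^{k-1}$ and $\log K'=2L/\gamma$ gives
$$\limsup_n\beta(4\gamma)\le\gamma^{-1/2}e^{2L/\gamma}e^{-c2^{k_0-1}}.$$
Let $k_0\to\infty$. As $\gamma$ was arbitrary, a consistent procedure exists. The rest follows as in part 1. $\square$

### 6.6 Proof of Result 4.2

Write $X=Y+W$ with $W_i=\eta_i\xi_i$, and let $X_{-0}=(X_j)_{j\ne0}$.

*Step 1: $Y_0$ is a function of $X_{-0}$.* By Result 4.1, for each $j\ne0$ we have $\eta_j=\Psi_j(X_{-0},X_0)$ almost surely, for some measurable $\Psi_j$ with values in $\{0,1\}$.

The event $\eta_0=1$ is independent of $(X_{-0},\eta_j)$. On it, $X_0$ has an everywhere positive conditional density given $(X_{-0},\eta_j)$. Hence $\eta_j=\int\Psi_j(X_{-0},x)\varphi(x)\,dx$ almost surely.

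So $X_{-0}$ determines the null sites other than $0$, and the values of $Y$ there. These determine $Y_0$, because $v^\infty_{1-p}=0$ almost surely by Lemma 6.3 or (6.9).

*Step 2: the residuals approximate $W$.* We have $m\to\infty$ and $(2m+1)^d=O(\log n)$, so only $o(n)$ sites are not interior. On the interior sites, let $\Pi$ be the orthogonal projection onto vectors that are constant on pattern classes. There
$$r-W=(Y-\Pi Y)-\Pi W.$$
The patterns of site $0$ generate $\sigma$-fields $\mathcal P_m$ increasing to $\sigma(X_{-0})$. By the least squares property, stationarity, Step 1 and martingale convergence,
$$\mathbb E\|Y-\Pi Y\|_2^2\le n\,\mathbb E\big(Y_0-\mathbb E[Y_0\mid\mathcal P_m]\big)^2=o(n).$$

Let $W(c)$ be the sum of $W_i$ over the interior sites with pattern $c$. If $\|i-j\|_\infty>m$, then $W_i$ is centred and independent of the triple formed by $W_j$ and the patterns of $i$ and $j$. Hence $\mathbb E\sum_cW(c)^2\le n(2m+1)^d$.

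There are at most $\sqrt n$ patterns, so the Cauchy–Schwarz inequality gives
$$\|\Pi W\|_1=\sum_c|W(c)|=O_P\big(n^{3/4}\sqrt{\log n}\big).$$
Therefore
$$\|\Pi W\|_2^2=\langle W,\Pi W\rangle\le\|W\|_\infty\|\Pi W\|_1=O_P(n^{3/4}\log n).$$
Including the other sites, we get $\|r-W\|_2^2=o_P(n)$.

*Step 3: the rejection set.* By Step 2 and the law of large numbers, $\frac1n\sum|r_i|\to p\sqrt{2/\pi}$ and $\frac1n\sum r_i^2\to p$ in probability. So $\hat k/n\to p$.

Let $S=\{i:\eta_i=1\}$ and $S_\epsilon=\{i:|r_i|>\epsilon\}$. Then
$$\#(S\triangle S_\epsilon)\le\#\{i\in S:|W_i|\le2\epsilon\}+\#\{i:|r_i-W_i|>\epsilon\}\le(2\epsilon+o_P(1))n.$$
The rejection set and $S_\epsilon$ are nested, so they differ in $|\hat k-\#S_\epsilon|\le(2\epsilon+o_P(1))n$ sites. The proportion of wrong decisions is thus at most $4\epsilon+o_P(1)$ for every $\epsilon>0$. Being bounded, it tends to $0$ in mean. $\square$
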